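\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}

\journal{}

\begin{document}

\begin{frontmatter}

\title{An Elementary Proof of the Bernstein Inequality for Stochastic Integrals of Multivariate Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the Bernstein inequality of Wang, Lin and Su for stochastic integrals of a multivariate point process whose compensator may have atoms. The relevant exponential process is bounded, path by path, by an explicit compensated integral. The proof needs only the chain rule for functions of finite variation, the definition of the compensator and Markov's inequality. The exponent is unchanged and one hypothesis is removed. We also show that the absolute value in the original statement cannot be kept as printed, and we prove a correct two-sided form.
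\end{abstract}

\begin{keyword}
Bernstein inequality \sep Compensator \sep Multivariate point process \sep Pathwise inequality.
\end{keyword}

\end{frontmatter}

\section{Introduction}

Exponential tail bounds are among the basic tools in the study of concentration of measure; see the books of Ledoux \cite{l} and Bercu, Delyon and Rio \cite{bdr}. The aim of this paper is to prove by elementary means the Bernstein inequality of Wang, Lin and Su \cite{wls} for stochastic integrals of multivariate point processes.

We first recall the classical case \cite{br}. Let $\xi_1,\dots,\xi_n$ be independent centered random variables with $\sum_k\EE\xi_k^2\le y^2$ and $\EE|\xi_k|^m\le\frac{m!}{2}K^{m-2}\EE\xi_k^2$ for $m\ge3$. Then
\begin{equation}
\PP(\xi_1+\dots+\xi_n\ge x)\le\exp\Big(-\frac{x^2}{2(xK+y^2)}\Big),\quad x>0.
\end{equation}
Freedman \cite{f} proved a bound of this form for discrete time martingales with bounded increments, and Shorack and Wellner \cite{sw} did so in continuous time. Van de Geer \cite{v} replaced boundedness by a condition on the absolute moments of the jumps; see also Dzhaparidze and van Zanten \cite{dz}. In \cite{wls} the moment condition is imposed only on the positive jumps.

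The setting is as follows. Let $(\Omega,\mathcal F,(\mathcal F_t)_{t\ge0},\PP)$ be a stochastic basis and $(E,\mathcal E)$ a Blackwell space. A multivariate point process is a random measure
\begin{equation}
\mu(dt,dz)=\sum_{k\ge1}1_{\{T_k<\infty\}}\varepsilon_{(T_k,X_k)}(dt,dz).
\end{equation}
Here the $T_k$ are positive stopping times, strictly increasing while finite and tending to infinity, and $X_k$ is an $\mathcal F_{T_k}$-measurable element of $E$. Write $G*\mu_t$ for the integral of $G$ over $(0,t]\times E$. The compensator $\nu$ of $\mu$ is defined by the following property \cite[II.1.8]{js}: for every predictable function $G\ge0$, the process $G*\nu$ is predictable and
\begin{equation}
\EE[G*\mu_\infty]=\EE[G*\nu_\infty].\label{comp}
\end{equation}
As usual, we take a version with $\nu((0,t]\times E)<\infty$ and $a_t:=\nu(\{t\}\times E)\le1$ for all $t$.

For a predictable function $W$, put $\hat W_t=\int_EW(t,z)\,\nu(\{t\}\times dz)$ and
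\begin{align}
C(W)_t&=(W-\hat W)^2*\nu_t+\sum_{s\le t}(1-a_s)\hat W_s^2,\\
Q(W,m)_t&=(W-\hat W)_+^m*\nu_t+\sum_{s\le t}(1-a_s)(-\hat W_s)_+^m,
\end{align}
where $r_+=\max\{r,0\}$. As in \cite{wls}, we consider throughout those $W$ for which the integral $\hat W_t$ converges absolutely and $C(W)_t<\infty$ for all $t$. Then $C(W)$ is the predictable quadratic variation of the stochastic integral $W*(\mu-\nu)$.

\begin{theorem}\label{main}
Let $0<K<\infty$ and suppose that, almost surely,
\begin{equation}
Q(W,m)_t\le\frac{m!}{2}K^{m-2}C(W)_t,\quad t>0,\ m\ge3.\label{B}
\end{equation}
Then for all $x,y>0$,
\begin{equation}
\PP\big(W*(\mu-\nu)_t\ge x\text{ and }C(W)_t\le y^2\text{ for some }t\big)
\le\exp\Big(-\frac{x^2}{2(xK+y^2)}\Big).\label{one}
\end{equation}
If $-W$ also satisfies \eqref{B}, then
\begin{equation}
\PP\big(|W*(\mu-\nu)_t|\ge x\text{ and }C(W)_t\le y^2\text{ for some }t\big)
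\le2\exp\Big(-\frac{x^2}{2(xK+y^2)}\Big).\label{two}
\end{equation}
\end{theorem}

This differs in two ways from Theorem 1.1 of \cite{wls}, by which we always mean the arXiv version. First, that theorem also assumes
\[
\Xi(W)_t:=(W-\hat W)_+*\nu_t+(1-a_t)(-\hat W_t)_+\le K,
\]
which we do not need. Second, it is printed with an absolute value in \eqref{one}. \emph{In that form it is false}, and no constant factor repairs it; see Remark \ref{ex}. Inequality \eqref{one} is what the proof in \cite{wls} arrives at, and it is the form in which Liu, Ulyanov and Wang \cite[(1.3)]{luw} later quote the result.

Like other Bernstein inequalities, Theorem \ref{main} follows from an exponential bound by summing a series. Let $\phi(r)=e^r-1-r\ge0$ and
\begin{equation}
S(W)_t=\phi(W-\hat W)*\nu_t+\sum_{s\le t}(1-a_s)\phi(-\hat W_s).\label{S}
\end{equation}

\begin{theorem}\label{expo}
Write $M=W*(\mu-\nu)$ and $S=S(W)$, and suppose that $S_t<\infty$ for all $t$. Put $H_t=e^{M_{t-}-S_t}$ and $U=e^{-\hat W}(e^W-1)$. Then, almost surely,
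\begin{equation}
e^{M_t-S_t}\le1+(HU)*(\mu-\nu)_t,\quad t\ge0.\label{path}
\end{equation}
Consequently, for every $u>0$,
\begin{equation}
\PP(M_t-S_t\ge u\text{ for some }t)\le e^{-u}.\label{max}
\end{equation}
\end{theorem}

The bound \eqref{max} is known, and its difficulty lies in the atoms of $\nu$, where $M$ and $S$ jump together. We know of two ways of treating them. The first shows that $e^M$ divided by the Dol\'eans-Dade exponential of $S$ is a local martingale; see Liptser and Shiryaev \cite{ls}. In \cite{wls,luw} this is done by applying It\^o's formula twice, the second time to a quotient. The second way expands an exponential such as $e^{M-S}$ by It\^o's formula and estimates the jump terms to obtain a supermartingale, as in \cite{v} and, for bounded jumps, Kallenberg \cite[Chapter 26]{k}. It is the closer of the two to our argument. Both ways use stochastic integration with respect to local martingales and then optional stopping.

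Our contribution is to replace these steps by the explicit majorant \eqref{path}. It is a deterministic inequality, in which the atoms cost one use of $e^r\ge1+r$. Its right side is an integral against $\mu-\nu$ itself, so \eqref{comp} applies to it directly. We need no Dol\'eans-Dade exponential, no compensator for the jump measure of $M$, no semimartingale calculus and no martingale theorem.

Several of the ingredients are borrowed. When $\nu$ has no atoms, \eqref{path} is an equality. It is then the classical exponential formula of Stieltjes calculus; see Br\'emaud \cite{bre}, and \cite{hrr} for its use in Bernstein inequalities. Evaluating $S$ after its jump and $M$ before it imitates integration by parts against a predictable process \cite[I.4.49]{js}. Howard et al.\ \cite{hrms} stress that it is enough to dominate the exponential process. The passage from \eqref{path} to \eqref{max} is Ville's inequality \cite{vi}, which we prove directly in the case needed.

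Section 2 contains the proofs of both theorems and the counterexample. Section 3, on which these proofs do not depend, treats discrete time martingales and a uniform bound.

\section{Proofs of Theorems \ref{main} and \ref{expo}}

We first note that all our integrals are ordinary ones. Since $\sum_{s\le t}a_s<\infty$, we have $a_s\le1-a_s$ for all but finitely many $s\le t$. Hence $C(W)_t<\infty$ gives
\[
W^2*\nu_t\le2(W-\hat W)^2*\nu_t+2\sum_{s\le t}a_s\hat W_s^2<\infty .
\]
Thus $|W|*\nu_t<\infty$, and $W*(\mu-\nu)$ is just the difference $W*\mu-W*\nu$; see \cite[II.1.28]{js}.

Let $F$ be a right continuous function of locally finite variation with $F_0=0$, and let $F^c_t=F_t-\sum_{s\le t}\Delta F_s$ be its continuous part. The chain rule for Stieltjes integrals \cite[Theorem II.31]{p} states that
\begin{equation}
e^{F_t}=1+\int_0^te^{F_s}\,dF^c_s+\sum_{s\le t}\Delta(e^F)_s.\label{chain}
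\end{equation}

\begin{proof}[\bf Proof of Theorem \ref{expo}]
We begin with \eqref{path}. By the definition of $\phi$,
\[
U-W=\phi(W-\hat W)-\phi(-\hat W).
\]
The sum $B_t=\sum_{s\le t}\phi(-\hat W_s)$ is finite, because $\sum_{s\le t}|\hat W_s|\le|W|*\nu_t$. Hence $|U|*\nu_t\le|W|*\nu_t+S_t+B_t<\infty$. The jump $\Delta M_s$ equals $W(s,X_k)-\hat W_s$ if $s=T_k$, and $-\hat W_s$ at all other times. Integrating $U-W$ against $\mu$ and against $\nu$ therefore gives
\[
(U-W)*\mu_t=\sum_{s\le t}\phi(\Delta M_s)-B_t,\qquad(U-W)*\nu_t=S_t-B_t .
\]
Put $L=U*(\mu-\nu)$. By subtraction, $L_t=M_t-S_t+\sum_{s\le t}\phi(\Delta M_s)$, that is,
\[
L^c=(M-S)^c,\qquad\Delta L=e^{\Delta M}-1-\Delta S.
\]
The key step is
\begin{equation}
\Delta(e^{M-S})=H\,(e^{\Delta M}-e^{\Delta S})\le H\,(e^{\Delta M}-1-\Delta S)=H\,\Delta L.\label{key}
\end{equation}
Each path of $H$ is locally bounded and agrees with $e^{M-S}$ outside a countable set, which $dL^c$ does not charge. So \eqref{chain} with $F=M-S$ yields
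\[
e^{M_t-S_t}\le1+\int_0^tH_s\,dL_s^c+\sum_{s\le t}H_s\Delta L_s=1+(HU)*(\mu-\nu)_t .
\]
This is \eqref{path}.

We turn to \eqref{max}. The processes $a$ and $\hat W$ are predictable, being the jumps of $1*\nu$ and $W*\nu$. So is $S$, since the sum in \eqref{S} is the $\nu$-integral of $1_{\{a>0\}}a^{-1}(1-a)\phi(-\hat W)$. Thus $G=HU$ is predictable, $|G|*\nu_t<\infty$, and $N=1+G*(\mu-\nu)$ is positive by \eqref{path}.

Fix $c>0$ and $n\ge1$. Put $\tau=\inf\{t:N_t>c\}$ and
\[
I=\{t\ge0:\ |G|*\nu_t\le n\text{ and }N_s\le c\text{ for all }s<t\}.
\]
The random set $I$ is an interval starting at $0$. It is predictable, because $\sup_{s<t}N_s$ is adapted and left continuous in $t$. Since $(|G|1_I)*\nu_\infty\le n$, we may apply \eqref{comp} to the positive and negative parts of $G1_I$. It follows that
\[
Y=1+(G1_I)*\mu_\infty-(G1_I)*\nu_\infty
\]
is integrable with mean $1$. Writing $I$ as an increasing union of intervals $[0,t_j]$, we see that $Y=\lim_jN_{t_j}\ge0$.

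On the event $\{\tau<\infty,\ |G|*\nu_\tau\le n\}$ we have $I=[0,\tau]$, and so $Y=N_\tau\ge c$ by right continuity. By Markov's inequality this event has probability at most $1/c$. Letting $n\to\infty$ gives $\PP(\sup_tN_t>c)\le1/c$. Since $e^{M-S}\le N$, we obtain \eqref{max} as $c\uparrow e^u$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
For every real $r$,
\[
\phi(r)\le\frac{r^2}{2}+\sum_{m\ge3}\frac{r_+^m}{m!}.
\]
Indeed, equality holds for $r\ge0$, and $\phi''\le1$ on $(-\infty,0]$. Take $\lambda=x/(xK+y^2)$, so that $1-\lambda K=\lambda y^2/x>0$. By \eqref{B},
\begin{align*}
S(\lambda W)_t&\le\frac{\lambda^2}{2}C(W)_t+\sum_{m\ge3}\frac{\lambda^m}{m!}Q(W,m)_t\\
&\le\frac{\lambda^2\,C(W)_t}{2(1-\lambda K)}=\frac{\lambda x}{2y^2}\,C(W)_t<\infty .
\end{align*}
If $W*(\mu-\nu)_t\ge x$ and $C(W)_t\le y^2$, then
\[
(\lambda W)*(\mu-\nu)_t-S(\lambda W)_t\ge\frac{\lambda x}{2}=\frac{x^2}{2(xK+y^2)}.
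\]
So \eqref{one} follows from \eqref{max} applied to $\lambda W$. Adding the bounds for $W$ and $-W$ gives \eqref{two}.
\end{proof}

\begin{remark}\label{ex}\rm
Neither the factor $2$ nor the hypothesis on $-W$ can be dropped from \eqref{two}, even if $W>0$ and $\Xi(W)\le K$.

Let $0<p<1$ and $E=\{1,2\}$. Let $\mu$ have the single point $(1,X_1)$, where $\PP(X_1=1)=p$, and let $\mathcal F_t$ be trivial for $t<1$. Take $W(t,z)=z$. Then $a_1=1$, and $M_1=W*(\mu-\nu)_1$ equals $p$ with probability $1-p$ and $-(1-p)$ with probability $p$. The quantities in the hypotheses vanish for $t<1$, and for $t\ge1$
\[
C(W)_t=\Xi(W)_t=p(1-p),\qquad Q(W,m)_t=p^{m-1}C(W)_t .
\]
So all hypotheses of \cite[Theorem 1.1]{wls} hold with $K=p$. For $x=1-p$ and $y^2=p(1-p)$, the statement printed there gives
\[
\PP(|M_1|\ge1-p)\le\exp\Big(-\frac{1-p}{4p}\Big).
\]
For $p=1/2$ this reads $1\le e^{-1/4}$, although $-W$ then satisfies \eqref{B} as well. In general the left side is at least $p$, so its ratio to the right side tends to infinity as $p\to0$.
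\end{remark}

\section{Applications}

We first consider martingales indexed by a function. Let $(Y_k)_{k\ge1}$ be a real sequence adapted to $(\mathcal F_k)_{k\ge0}$, and let $\psi$ be bounded and measurable. Put
\[
\xi_k=\psi(Y_k)-\EE[\psi(Y_k)|\mathcal F_{k-1}],\qquad V_n=\sum_{k\le n}\EE[\xi_k^2|\mathcal F_{k-1}].
\]
We recover a familiar discrete time bound; compare de la Pe\~na \cite{dp}.

\begin{theorem}
If $\sum_{k\le n}\EE[(\xi_k)_+^m|\mathcal F_{k-1}]\le\frac{m!}{2}K^{m-2}V_n$ for all $n\ge1$ and $m\ge3$, then for $x,y>0$,
\[
\PP(\xi_1+\dots+\xi_n\ge x\text{ and }V_n\le y^2\text{ for some }n)\le\exp\Big(-\frac{x^2}{2(xK+y^2)}\Big).
\]
\end{theorem}

\begin{proof}
Take $\mathcal F_t=\mathcal F_{\lfloor t\rfloor}$, $T_k=k$, $X_k=Y_k$ and $W(t,z)=\psi(z)$. Then $\nu$ is carried by the integer times, and $\nu(\{k\}\times\cdot)$ is the conditional law of $Y_k$ given $\mathcal F_{k-1}$. Hence $a_k=1$, $C(W)_n=V_n$, and the hypothesis is \eqref{B}. Apply Theorem \ref{main}.
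\end{proof}

Next we consider a family $(W^\psi)_{\psi\in\Psi}$ with $\Psi$ countable. Fix $T>0$ and put $M^\psi=W^\psi*(\mu-\nu)_T$. For a metric $d$ on $\Psi$, let
\[
\gamma_\alpha(\Psi,d)=\inf\sup_{\psi\in\Psi}\sum_{n\ge0}2^{n/\alpha}\operatorname{diam}_dA_n(\psi).
\]
The infimum runs over refining sequences of partitions $(\mathcal A_n)$ with $\mathcal A_0=\{\Psi\}$ and $\sharp\mathcal A_n\le2^{2^n}$, and $A_n(\psi)$ is the cell of $\mathcal A_n$ containing $\psi$. The next result is a corrected form of \cite[Theorem 1.2]{wls}. Its proof is Talagrand's generic chaining \cite{t}, for which we claim no novelty.

\begin{theorem}\label{unif}
Let $d_1,d_2$ be metrics on $\Psi$. Suppose that for all $\psi\ne\psi'$ the function $W^\psi-W^{\psi'}$ satisfies \eqref{B} with $K=d_1(\psi,\psi')$, and that $C(W^\psi-W^{\psi'})_T\le d_2(\psi,\psi')^2$ almost surely. Then for $\psi_0\in\Psi$ and $u\ge1$,
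\[
\PP\Big(\sup_{\psi\in\Psi}|M^\psi-M^{\psi_0}|>32u\,\gamma_1(\Psi,d_1)+8\sqrt u\,\gamma_2(\Psi,d_2)\Big)\le16e^{-u}.
\]
\end{theorem}

\begin{proof}
Passing to a subset does not increase $\gamma_\alpha$, so we may assume that $\Psi$ is finite. By \eqref{two}, for $v>0$,
\begin{equation}
\PP\big(|M^\psi-M^{\psi'}|>4v\,d_1(\psi,\psi')+2\sqrt v\,d_2(\psi,\psi')\big)\le2e^{-v}.\label{inc}
\end{equation}
Choose sequences of partitions that attain $\gamma_1(\Psi,d_1)$ and $\gamma_2(\Psi,d_2)$ within a factor $2$. Their common refinement at level $n$ has at most $2^{2^{n+1}}$ cells. Pick a point in each cell, taking $\psi_0$ at level $0$, and let $\pi_n(\psi)$ be the point picked in the cell of $\psi$. Since $\Psi$ is finite, $\pi_n(\psi)=\psi$ for large $n$.

For each $n\ge1$, apply \eqref{inc} with $v=2^{n+1}u$ to the pairs $(\pi_n(\psi),\pi_{n-1}(\psi))$, of which there are at most $2^{2^{n+1}}$. The exceptional events have total probability at most
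\[
2\sum_{n\ge1}(2e^{-u})^{2^{n+1}}\le\frac{4e^{-u}}{1-2/e}\le16e^{-u}.
\]
Both points of such a pair lie in the cell of $\psi$ at level $n-1$. Outside the exceptional events, summing over $n$ therefore bounds every $|M^\psi-M^{\psi_0}|$ by $32u\,\gamma_1(\Psi,d_1)+8\sqrt u\,\gamma_2(\Psi,d_2)$.
\end{proof}

\begin{remark}\rm
It matters that $d_1$ is a Bernstein constant for the differences. The choice $d_1(\psi,\psi')=\|\Xi(W^\psi-W^{\psi'})_T\|_\infty$ made in \cite{wls} does not suffice. For the family $\{0,W\}$ of Remark \ref{ex} with $T=1$, that choice and $d_2=\sqrt{p(1-p)}$ give $\gamma_1+\gamma_2\le2\sqrt p$. Yet $\sup_\psi|M^\psi|\ge1-p$ with probability at least $p$. Letting $p\to0$ shows that no fixed constant $c$ can give $\PP(\sup_\psi|M^\psi|\ge cu(\gamma_1+\gamma_2))\le ce^{-u/2}$ for all $u\ge1$.
\end{remark}

\end{document}
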